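# A Tight Trade-Off between Context, Environment Accesses and Model Calls for Replaying Deterministic LLM-Based Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with a finite context becomes Turing complete once it can use an external memory. We ask what a *bounded* number of accesses to that memory is worth. We consider deterministic agents with vocabulary size $v$ (a prime power), context length $l$, a re-readable input, and a logarithmic-space environment such as a top-$k$ retriever. The agent runs for $2\le R=o(l/\log l)$ rounds, and in each round the model completes a batch of prompts. We determine the worst-case storage needed to reproduce such an agent deterministically, with its model as a black box and without its database. With $v^{l-h}$ model calls, the answer is
$$2l+(R-2)h$$
tokens, up to $o(l)$ in the storage and in the exponent. The lower bound assumes nothing about how information is encoded. Given exponentially many calls, two context windows replace the whole database, even if the model reasons for arbitrarily long between accesses. For agents built on a fixed log-precision Transformer, we deduce unconditionally that some tasks fitting in $2+\varepsilon$ windows cannot be solved with $o(l/\log l)$ accesses.

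## 1 Introduction

LLM-based agents work around a finite context by writing intermediate results to an environment and retrieving them later. With unlimited accesses this gives Turing completeness (Schuurmans, 2023). Anonymous (n.d.) studies retrieval-augmented generation (RAG) in this role and raises a quantitative question: how does context length trade against environment accesses? That paper gives an upper bound for one task. A context of $O(l)$ tokens simulates a Turing machine with one access every $l$ steps.

The general question is what the accesses buy. A round can move whole windows into and out of memory, so it is natural to expect $R$ rounds to be worth $R$ windows. We show that this holds at one end of a trade-off and fails at the other. Call a *replay* a program that reproduces the agent's output with the same model and input but no database. The storage of the best replay falls linearly from $R$ windows to two as the logarithm of its number of model calls rises to $l$.

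All our results concern deterministic decoding and re-readable inputs. For logarithmic-space environments and $2\le R=o(l/\log l)$, the contributions are:

1. **A tight trade-off.** For agents whose model completes prompts within its window, storage $2l+(R-2)h$ suffices with $v^{l-h}$ calls. For some agent that issues polynomially many prompts per round, every deterministic black-box replay needs this much. Both bounds hold up to $o(l)$ in the storage and in the exponent (Theorem 1).

2. **Agents with one prompt per round.** For these agents two windows remain optimal as $R\to\infty$. For fixed $\varepsilon>0$ and large $R$, a black-box replay with $v^{(1-\varepsilon)l}$ calls can need $\Omega(R/\log R)$ windows (Theorem 2).

3. **An unconditional lower bound on accesses.** For a fixed log-precision Transformer, $o(l/\log l)$ accesses are worth at most a doubling of the workspace. Some tasks that fit in $2+\varepsilon$ windows are therefore out of its reach (Corollaries 1 and 2).

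## 2 Related Works

**Expressiveness of Transformers and agents.** Li and Wang (2025) prove that constant-bit-size Transformers with window $O(s(n))$ decide exactly $\mathrm{SPACE}[s(n)]$, for non-decreasing $s(n)\ge n$. Cui et al. (2026), Qiao et al. (2026) and Zubić et al. (2026) study which memories and tools give universality. The closest quantitative work is Zhao et al. (2026), who derive trade-offs among calls, context and memory from pebble games. Their pebbling bounds assume *value provenance*: the harness may copy and move model outputs but may not create other content. We make no such assumption, and our replay gains by storing algebraic combinations of prompts.

**Space-efficient simulation.** Reusing occupied memory is the idea of catalytic computation (Buhrman et al., 2014). Our masking identity, including the packing of several tokens into one field element, comes from the tree evaluation algorithm of Cook and Mertz (2024); see also Goldreich (2024). Williams (2025) used that algorithm to simulate multitape time $t$ in space $O(\sqrt{t\log t})$. His argument already gives storage $O(l+R\log(lR))$ when the memory is a Turing tape. We handle arbitrary small-space environments and obtain the optimal leading terms at every call budget. We also use the backward search of Sipser (1980).

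**Lower bounds.** The bound of two windows is a counting argument in the style of Nečiporuk (1966), which Cook et al. (2012) applied to tree evaluation. Extracting stored information from a program's later oracle calls is due to Dwork et al. (2005) and Dziembowski et al. (2011). Nested time intervals are standard in pebbling (Paul et al., 1977; Lengauer and Tarjan, 1982). Our main new step is to show that the counting bound and the oracle bound *add*, with no loss in the leading constants.

## 3 What Is One Access Worth?

Recomputation is the obvious way to do without a database. To obtain a token produced in round $t$, assemble the prompt that produced it, recursively recomputing whatever the retriever inspects. This holds one unfinished prompt per round, or $R$ windows in total.

The unfinished prompts can instead be superimposed in one shared register. The price is that the model must be evaluated on every possible value of the superimposed part. A replay that can afford to enumerate $l-h$ tokens therefore needs to keep only $h$ tokens of each prompt separately. We prove that this strategy is optimal.

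## 4 Preliminary

The vocabulary is $V=\{0,\dots,v-1\}$, where $v$ is a fixed prime power and $0$ is the padding token. Logarithms have base $v$, and $l$ is sufficiently large. A *model* is any next-token function $G:V^l\to V$. Its argument is held in the *window*, and each evaluation is a *call*. The input $x$, which includes any static corpus, is read-only. Programs also receive their numerical parameters as read-only input.

### 4.1 Workflow of Agent

The *environment* $E$ is a deterministic Turing machine with read-only inputs, a write-only output and $\sigma\ge\log(|x|+l+R)$ work cells. It makes no calls. Let $S_0$ be empty. Round $t$ proceeds as follows.

1. **Perception.** From $(x,t,S_{t-1})$, the environment produces $P_t=u_1u_2\cdots\#M$. Each $u_j\in V^l$ is a prompt, $M$ is the updated database, and $|P_t|\le v^\sigma$.
2. **Inference.** Each prompt is placed in a window and an *episode* is run on it. The final content of the window is the *reply*.
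3. **Memory update.** $S_t$ is $P_t$ with each prompt replaced by its reply.
4. **Iteration.** After round $R$, the environment produces the output $P_{R+1}$.

Each round counts as one environment access. An agent is *sequential* if it issues at most one prompt per round.

A *plain* episode is ordinary completion of a left-padded prompt. While the first token of the window is $0$, and at most $l$ times, it calls $G$, drops that token and appends the answer. A *plain agent* uses plain episodes.

A *general* episode is any fixed deterministic program that edits the window and calls $G$, using $\sigma$ further cells and any amount of time. This covers sliding-window chain-of-thought of unbounded length.

### 4.2 Replay Task

A *replay* of an agent is a deterministic Turing machine that can call $G$. It must produce the agent's output, on a write-only tape, for every $x$ and $G$ on which the agent halts within its bounds. Its *storage* is its total number of work cells over $V$, **including the window**.

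Our lower bounds hold for *branching programs*. These are finite graphs in which each state reads a specified token of $x$, calls $G$ on a specified window, or outputs an answer. A program with $N$ states has storage $\log N$. A Turing machine with storage $L$ yields such a program with $\log N\le L+O(\log(L+|x|+l+R))$.

## 5 The Storage Needed to Replace the Environment

Put $K=\sqrt{lR\log l}+R\sigma$. If $\sigma=O(\log l)$ and $R=o(l/\log l)$, then $K=o(l)$.

**Theorem 1.**

*(a) For every integer $0\le h\le l$, every plain agent with $R\ge2$ rounds has a replay that makes at most $v^{l-h+O(K)}$ calls and has storage at most*
$$2l+(R-2)h+O(K).$$
*For $h=0$ this also holds with general episodes.*

*(b) For $2\le R\le l/400$ there is a plain agent with $\sigma=O(\log l)$ such that, for every $0\le h\le l$, every replay making at most $v^{l-h}$ calls has storage at least*
$$2l+(R-2)h-O(K).$$
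*Every replay of this agent, with any number of calls, has storage at least $2l-O(\log l)$.*

The proofs are in Appendices B and C.

**Remark 1 (Shape of the trade-off).** Plot storage against the logarithm of the number of calls. When $K=o(l)$, the optimal worst-case curve is, up to $o(l)$, the segment from $(0,Rl)$ to $(l,2l)$ followed by a horizontal ray.

**Remark 2 (Sampling and observations).** Part (a) applies to a sampling agent if its seed is included in $x$. It likewise applies when outside observations are recorded in $x$. If the replay must hold these itself, their length is added to the storage.

### 5.1 Retrieval-Augmented Generation

The parameter $\sigma$ measures the retriever's scratch space. With $\sigma=O(\log l)$, the database can have any fixed polynomial size. Top-$k$ retrieval over finite-precision embeddings fits this bound. A record's rank is the number of records that beat it, which can be found with counters and logarithmic-space arithmetic. Addressed reads, overwriting and deletion also fit. A reranker that uses the model costs one extra round, in which all records are scored.

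### 5.2 Overview of the Proof

**Upper bound.** The replay keeps one window and one shared register of about $l-h$ tokens. It also keeps $h$ tokens for each of rounds $2,\dots,R$. Each subroutine works for any initial content of the register and restores that content.

**Lower bound.** The hard agent passes $x$ through $R-2$ layers of mixed labels, obtains a string $z$, and outputs a hard function $f(z)$. A replay faces three costs:

- A first-layer call has $x$ in the window, which costs about $l$ tokens.
- Each later layer needs a prompt that cannot be guessed within the call budget, which costs about $h$ tokens.
- Evaluating $f$ costs about $l$ tokens.

Part (a) shows that storage can be shared, so we must prove that these costs are paid together. We show that a run cannot read many tokens of $z$ without passing through a state that pays the first two costs. For random labels, such states form roughly a $v^{-(R-2)h}$ fraction, at most, of the states making first-layer calls on $x$. Yet they suffice to build a program for $f$, so there must be roughly $v^l$ of them for each $x$.

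### 5.3 Sequential Agents

The hard agent of Theorem 1 issues many prompts per round. The threshold at $v^l$ calls also appears with one prompt per round. The proof is in Appendix D.

**Theorem 2.** *There are plain sequential agents with $\sigma=O(\log l)$ that have the following properties.*

*(a) For $3\le R\le l$, every replay has storage at least $2l-l/(R-1)-O(\log l)$.*

*(b) For fixed $\varepsilon\in(0,1)$ and $R_0(\varepsilon)\le R\le l$, every replay making at most $v^{(1-\varepsilon)l}$ calls has storage $\Omega_\varepsilon(lR/\log R)$.*

## 6 Expressiveness with Few Environment Accesses

Call an agent for a binary language *uniform* if, on inputs of length $n$:

- $l=n$ and $\sigma=O(\log n)$, and $R$ and $\sigma$ are computable in logarithmic space;
- $G$ can be evaluated on a read-only window in $o(n)$ space.

The second condition holds for fixed log-precision Transformers, which lie in logspace-uniform $\mathrm{TC}^0$ (Merrill and Sabharwal, 2023). Episodes may be general. The following corollaries are proved in Appendix E.

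**Corollary 1.** *A language decided by a uniform agent with $R=o(n/\log n)$ is decided by a Turing machine with $(2+o(1))n$ work cells over $V$. It is also decided by a constant-bit-size Transformer with window $O(n)$ and no environment.*

**Corollary 2.** *For every $\varepsilon>0$, some language is decided with $(2+\varepsilon)n$ work cells over $V$ but by no uniform agent with $R=o(n/\log n)$.*

For $\varepsilon\le1$, the whole workspace of this task could be read in three accesses. Simulation by recomputation, which uses $R$ windows, would give only a constant lower bound on $R$.

## 7 Conclusion

For deterministic plain agents with logarithmic-space environments and $o(l/\log l)$ rounds, we determined the worst-case cost of black-box replay up to lower-order terms. The first two rounds cost one window each. Every further round costs the part of a window that the replay cannot afford to enumerate.

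## Limitations

These are results about expressiveness. The two-window replay makes exponentially many calls, as Theorem 1(b) shows it must, and even the $R$-window replay need not run in polynomial time. The bounds match only when $K=o(l)$. For sequential agents with $v^{(1-\varepsilon)l}$ calls, a factor $O_\varepsilon(\log R)$ remains open. We do not treat randomized replays, real-valued tokens, or tools that need a large workspace.

## References

Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. 2014. Computing with a full memory: Catalytic space. *STOC*.

J. Cook and I. Mertz. 2024. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*.

S. Cook, P. McKenzie, D. Wehr, M. Braverman, and R. Santhanam. 2012. Pebbles and branching programs for tree evaluation. *ACM Transactions on Computation Theory*.

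G. Cui, Z. Wei, and K. He. 2026. Position: The Turing-completeness of autoregressive Transformers relies heavily on context management. arXiv:2605.19514.

C. Dwork, M. Naor, and H. Wee. 2005. Pebbling and proofs of work. *CRYPTO*.

S. Dziembowski, T. Kazana, and D. Wichs. 2011. One-time computable self-erasing functions. *TCC*.

O. Goldreich. 2024. On the Cook–Mertz tree evaluation procedure. *ECCC*.

T. Lengauer and R. E. Tarjan. 1982. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*.

Q. Li and Y. Wang. 2025. Constant bit-size Transformers are Turing complete. arXiv:2506.12027.

W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision Transformers. *TACL*.

È. I. Nečiporuk. 1966. On a Boolean function. *Doklady Akademii Nauk SSSR*.

W. J. Paul, R. E. Tarjan, and J. R. Celoni. 1977. Space bounds for a game on graphs. *Mathematical Systems Theory*.

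Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. 2026. On the Turing completeness of Transformers and agents. arXiv:2609.20335.

D. Schuurmans. 2023. Memory augmented large language models are computationally universal. arXiv:2301.04589.

M. Sipser. 1980. Halting space-bounded computations. *Theoretical Computer Science*.

R. Williams. 2025. Simulating time with square-root space. *STOC*.

Z. Zhao, X. Guo, J. Zhang, Y. Zhang, and Y. Chen. 2026. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488.

N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. 2026. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.

## A Technical Lemmas

The first three lemmas are known. We prove them in the forms we need.

**Lemma 1 (Masking; Cook and Mertz, 2024).** *Let $a\ge1$, $m\ge0$ and $k=\lceil m/a\rceil$, and let $p>(k+1)v^a$ be prime. For $y\in V^m$, let $\bar y\in\mathbb F_p^k$ list the base-$v$ values of its consecutive blocks of $a$ tokens. For $\varphi:V^m\to\mathbb F_p$, define*
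$$\hat\varphi(X)=\sum_{y\in V^m}\varphi(y)\prod_{j=1}^k\ \prod_{\substack{0\le b<v^a\\ b\ne\bar y_j}}\frac{X_j-b}{\bar y_j-b}.\tag{1}$$
*Then $\sum_{\omega\in\mathbb F_p^*}\hat\varphi(\omega X+\bar y)=-\varphi(y)$ for all $X\in\mathbb F_p^k$ and $y\in V^m$.*

*Proof.* As a polynomial in $\omega$, the summand has degree at most $k(v^a-1)\le p-2$. Its constant term is $\hat\varphi(\bar y)=\varphi(y)$. The sum $\sum_{\omega\ne0}\omega^e$ is $-1$ for $e=0$ and is $0$ for $1\le e\le p-2$. ∎

**Lemma 2 (Backward search; Sipser, 1980).** *Fix a general episode, a position $i$ and a token $c$. Using the window and $O(\sigma)$ further cells, one can bring into the window, exactly once each, all prompts whose reply has $c$ at position $i$. This takes $v^{l+O(\sigma)}$ calls.*

*Proof.* Modify the episode so that it never re-enters its start state. If it halts with $c$ at position $i$, let it erase its cells and enter a unique accepting configuration. By determinism, the configurations that reach this one form a finite tree, in which the children of a configuration are its predecessors.

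A candidate predecessor is specified by a previous state, the head moves and the overwritten symbols, so there are $O(1)$ candidates. To test one, make the local change and check that one step leads back, calling $G$ if that step is a call. Executing a step moves to the parent and identifies which candidate the child was.

The tree can therefore be traversed depth-first, in place and without a stack. Report each start configuration when it is entered from its parent. The tree has at most $v^{l+O(\sigma)}$ nodes. ∎

**Lemma 3 (Counting).** *For some $f:V^w\to\{0,1\}$, every branching program that computes $f(z)$ by reading tokens of $z$ has at least $v^{w-O(\log w)}$ reading states.*

*Proof.* There are $2^{v^w}$ functions, and at most $(s+2)(w(s+2)^v)^s$ programs with $s$ reading states. ∎

**Linear networks.** Identify $V^w$ with a vector space over a finite field $\mathbb F$. A *linear network* is a list of nodes of two kinds. A *hidden* node $\alpha$ has a value $\lambda_\alpha\in V^w$, called its label. A *reader* $j$ has a one-token value $z_j$. The input $\mathrm{in}_\alpha\in V^w$ of a node is either a fixed string or a fixed linear form $\ell_\alpha$ in the labels of earlier hidden nodes. In the first case put $\ell_\alpha=0$.

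Certain windows are designated as *questions* $(\alpha,i,y)$. If $y=\mathrm{in}_\alpha$, the model $G[\lambda,z]$ answers with the $i$-th token of the value of $\alpha$, and the call is a *hit* on $\alpha$. Other questions get the answer $0$. All remaining windows get fixed answers that do not depend on $\lambda$ or $z$.

Fix $x$ and run a branching program from any state $s$. A hit on $\alpha$ *reveals* the form $\ell_\alpha$ and, if $\alpha$ is hidden, the coordinate form $\lambda_\alpha$. The hit is *surprising* if $\ell_\alpha$ is outside the span of the forms revealed earlier in this run. Surprise thus depends on where the run starts.

Given $Q$ and $D$, call $s$ *$k$-informed* for $\lambda$ if, for some $z$, some initial part of the run from $s$ makes at most $Q$ calls, hits at most $D$ distinct readers, and contains at least $k$ surprising hits.

**Lemma 4.** *For uniformly random $\lambda$, a given state is $k$-informed with probability at most $v^D(Qv^{-w})^k$.*

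*Proof.* Let there be $H$ hidden nodes. Suppose $s$ is $k$-informed for $\lambda$. We describe $\lambda$ by three items:

- the values of the readers, in the order they are first hit;
- the positions of the first $k$ surprising hits;
- a list of $H-k$ labels.

The decoder runs the program from $s$ and maintains the value of every form in the revealed span. Consider a question $(\alpha,i,y)$. If $\ell_\alpha$ is in the span, the decoder knows $\mathrm{in}_\alpha$ and can tell whether the call is a hit. Otherwise the call is a hit exactly when its position is listed, and then $y$ is the value of a new independent form.

On a hit, the decoder needs the value of $\alpha$. If that value is not already determined, it takes the next reader value or the next label from the description. After the $k$-th surprising hit, it completes the span with coordinate forms in a fixed order and takes their values from the list.

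Of the $H$ dimensions, $k$ came from surprising hits. So $H-k$ listed labels suffice, and $\lambda$ is determined. There are at most $v^DQ^kv^{w(H-k)}$ descriptions, against $v^{wH}$ choices of $\lambda$. ∎

## B Proof of Theorem 1(a)

Put $m=l-h$, $a=\lceil\sqrt{l\lceil\log l\rceil/R}\,\rceil$ and $k=\lceil m/a\rceil$. Let $p$ be the least prime above $(k+1)v^a$. By Bertrand's postulate, $\log p\le a+O(\log l)$. The replay has one global register $X\in\mathbb F_p^k$ and two recursive procedures.

**Prompt$(t,j)$** returns the $j$-th symbol of $P_t$, or an end marker. It runs $E$ and discards all other output symbols. It keeps the position of the head on $S_{t-1}$ in a counter, and obtains the scanned symbol from Reply$(t-1,\cdot)$.

**Reply$(t,j)$** returns the $j$-th symbol of $S_t$. For $t=0$ it returns the end marker. Otherwise it uses Prompt$(t,\cdot)$ to test whether position $j$ precedes the first $\#$. If not, it returns Prompt$(t,j)$.

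In the remaining case, $j$ is position $i$ of some prompt $u$. Any token of $u$ can be fetched with Prompt$(t,\cdot)$.

If $t=1$, fetching makes no calls and does not use the window. The procedure copies $u$ into the window, runs the episode and returns token $i$.

If $t\ge2$, write $u=u'y$ with $|u'|=h$, and fetch and store $u'$. Let $\varphi(y')$ be token $i$ of the reply to $u'y'$, or $0$ if there is no reply. Set $s=0$, and do the following for each $\omega\in\mathbb F_p^*$:

1. Replace $X$ by $\omega X$.
2. Fetch the tokens of $y$ one at a time. Add each, multiplied by its place value, to its coordinate of $X$.
3. Add $\hat\varphi(X)$ to $s$.
4. Fetch the tokens again and subtract them in the same way. Replace $X$ by $\omega^{-1}X$.

Then return $-s$.

**Evaluating step 3.** For plain episodes, place $u'$ in the window and use its other $m$ cells as a counter over $y'$. For each $y'$, run the episode and note token $i$. The episode dropped only padding, so shifting back restores the prompt. Then add the corresponding term of (1).

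For general episodes with $h=0$, apply Lemma 2 for each token $c$, and add the term of (1) for each reported prompt.

In both cases step 3 leaves $X$ unchanged, makes no recursive invocation, and uses $O(\sigma+a)$ further cells.

**Correctness.** We claim that each procedure returns the right symbol and restores $X$, for every initial $X$. Induct on the recursion. By the hypothesis, fetching does not disturb $X$. If $X_0$ is the initial content, step 3 therefore sees $\omega X_0+\bar y$, and step 4 restores $X_0$. Lemma 1 gives $-s=\varphi(y)$, which identifies the token because $p>v$. No procedure with $t\ge2$ keeps data in the window during a fetch. This proves the claim.

The replay outputs Prompt$(R+1,j)$ for $j=1,2,\dots$ until it meets the end marker.

**Storage.** The window takes $l$ cells. The register takes
$$k\lceil\log p\rceil\le l-h+O\big(a+(l/a)\log l\big)$$
cells. At most $R-1$ strings $u'$ are stored at once, and they take $(R-1)h$ cells on a separate tape. The rest of the stack consists of $O(R)$ frames of $O(\sigma+a)$ cells. Both $Ra$ and $(l/a)\log l$ are $O(K)$, so the total is $2l+(R-2)h+O(K)$.

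**Calls.** The environment halts within $v^{O(\sigma)}$ steps. Each invocation therefore makes $v^{O(\sigma+a)}$ recursive invocations, and there are $v^{O(R(\sigma+a))}=v^{O(K)}$ invocations in all. Each makes at most $v^{l-h+O(\sigma+a)}$ calls of its own. ∎

## C Proof of Theorem 1(b)

### C.1 The Hard Agent

Put $r=R-1$ and $D=\lceil6\sqrt{lR}\,\rceil\le0.3l+1$. Let $\mathbb F$ have $v^e$ elements, where $e=\lceil\log 2l\rceil$. Choose a multiple $w=l-O(\log l)$ of $e$ that leaves room for prompts
$$0\,1\,\langle t,j,i\rangle\,y,\qquad y\in V^w,$$
where the tag has fixed length and $t,j,i\le l$. A plain episode on such a prompt makes exactly one call.

Identify $V^w$ with $\mathbb F^{w/e}$. Let $A$ be a $w\times2D$ Cauchy matrix over $\mathbb F$. It exists because $2D\le w\le l$ and $|\mathbb F|\ge2l$. Every square submatrix of $A$ is nonsingular.

The network has layers $1,\dots,r$. Each layer $t<r$ has $2D$ hidden nodes, and layer $r$ has $w$ readers. For $x\in V^w$, the inputs are
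$$\mathrm{in}_{1,j}=x,\qquad \mathrm{in}_{t,j}=\sum_{j'=1}^{2D}A_{jj'}\lambda_{t-1,j'}\quad(2\le t\le r).$$

In round $t\le r$, the agent obtains token $i$ of node $(t,j)$ from the prompt $01\langle t,j,i\rangle\mathrm{in}_{t,j}$, for all relevant $j$ and $i$. In round $R$ it issues $01\langle R,1,1\rangle z$, where $z$ lists the readers' values, and outputs the answer. The environment needs only counters and arithmetic in $\mathbb F$, so $\sigma=O(\log l)$.

Take $f$ from Lemma 3. We use the models $G[\lambda,z]$ in which $01\langle t,j,i\rangle y$ is the question $((t,j),i,y)$ for $t\le r$. The window $01\langle R,1,1\rangle y$ is answered by $f(y)$, and all other windows by $0$. With this model the agent outputs $f(z)$. Fix a replay with $N$ states.

### C.2 Any Number of Calls

For each $x$, choose $\lambda_{r-1,1}=x$ and set all other labels to zero. Reader $j$ then has input $A_{j1}x$. If $r=1$, there are no labels and its input is $x$. In either case the input of a reader determines $x$. So the sets of states that hit readers are disjoint for different $x$.

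For fixed $x$, every other state has an outcome that does not depend on $z$. Bypassing those states leaves a program for $f$. Each of the $v^w$ sets therefore has at least $v^{w-O(\log l)}$ states, and
$$\log N\ge2l-O(\log l).\tag{2}$$

### C.3 Reading Forces Informed States

**Lemma 5.** *Consider a sequence of hits that includes $D$ distinct readers. Then either some suffix has at least $D$ surprising hits, or some suffix that begins with a layer-1 hit has at least $R-2$ surprising hits. Surprise is measured from the start of the suffix.*

*Proof.* Take an interval $[a,b]$ of positions and a layer $t\ge2$. Let $U$ be the set of layer-$t$ nodes hit in the interval. Let $Y$ be the set of layer-$(t-1)$ nodes not hit in it. We claim:

$(*)$ The suffix starting at $a$ has at least $\min(|U|,|Y|)$ surprising hits on layer $t$.

To see this, project the revealed span onto the coordinates $Y$. During $[a,b]$, only the input forms of layer $t$ have nonzero projection. The projected dimension thus rises only at surprising layer-$t$ hits, and by at most one each time. It ends at $\operatorname{rank}A_{U,Y}=\min(|U|,|Y|)$. This proves $(*)$.

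Assume that no suffix has $D$ surprising hits. We construct intervals $I_r\supseteq\dots\supseteq I_1$ such that $I_t$ contains hits on at least $D$ distinct nodes of layer $t$. Let $I_r$ be the whole sequence.

Given $I_t$ with $t\ge2$, let $a$ be its first position and $b$ the position of its last layer-$t$ hit. By $(*)$ and our assumption, fewer than $D$ nodes of layer $t-1$ are missed in $[a,b]$. So at least $D+1$ are hit. Among them, let $\beta$ be the node whose last hit in $[a,b]$ is earliest, say at position $a'$. Put $I_{t-1}=[a'+1,b]$. It contains hits on the other nodes, of which there are at least $D$.

For every $c\in I_{t-1}$, the interval $[c,b]$ contains a layer-$t$ hit and no hit on $\beta$. By $(*)$, the suffix starting at $c$ has a surprising hit on layer $t$.

Finally, let $c$ be the position of a layer-1 hit in $I_1$. It lies in every $I_{t-1}$. Its suffix therefore has a surprising hit on each of the layers $2,\dots,r$, which makes $R-2$ in all. ∎

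### C.4 Adding the Three Costs

Suppose the replay makes at most $Q\le v^{l-h}$ calls. Put $g=w-(l-h)=h-O(\log l)$, so that $Qv^{-w}\le v^{-g}$.

If $g<2\sqrt{l/R}$, then $(R-2)h=O(K)$ and (2) proves the theorem. If $\log N>2l+Rg$, there is nothing to prove. So assume $g\ge2\sqrt{l/R}\ge2$ and $\log N\le2l+Rg$. Then
$$D(g-1)\ge3g\sqrt{lR}\ge4l+Rg\ge\log N+2.\tag{3}$$

Let $\Sigma_x$ be the set of states that ask a layer-1 question with $y=x$. These sets do not depend on $\lambda$, and they are disjoint for different $x$. Fix $x$. Call a state *deep* for $\lambda$ if it lies in $\Sigma_x$ and is $(R-2)$-informed.

**Few states are deep.** By Lemma 4 and (3), the probability that some state is $D$-informed is at most $Nv^{D-Dg}\le1/4$. By Lemma 4 again, the expected number of deep states is at most $|\Sigma_x|v^{D-(R-2)g}$. Markov's inequality lets us fix $\lambda$ so that no state is $D$-informed and the number $\Delta$ of deep states satisfies
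$$\Delta\le2|\Sigma_x|\,v^{D-(R-2)g}.\tag{4}$$

**The deep states give a program for $f$.** Consider the run from the start state on $G[\lambda,z]$, for any $z$. Take a stretch of this run that hits $D$ distinct readers, and end it at the first hit on the $D$-th one. Every suffix of the stretch makes at most $Q$ calls and hits at most $D$ readers. No state is $D$-informed, so Lemma 5 shows that some call in the stretch is made from a deep state.

Call the start state and the deep states *checkpoints*. From a checkpoint until the next checkpoint or the output, a run therefore hits at most $D$ distinct readers, counting the checkpoint's own call. This part of the run depends on $z$ only through those readers. It is thus described by a decision tree on $z$ of depth at most $D$, whose leaves are checkpoints or outputs. Branches that no run follows are sent to output $0$.

Joining these trees gives a program for $f$ with at most $(\Delta+1)v^D$ reading states. Since $D\le0.3l+1$, Lemma 3 gives
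$$\Delta\ge v^{w-D-O(\log l)}.\tag{5}$$

**Summing over inputs.** By (4) and (5), $|\Sigma_x|\ge v^{w+(R-2)g-2D-O(\log l)}$ for every $x$. Summing over the $v^w$ disjoint sets,
$$\log N\ge2w+(R-2)g-2D-O(\log l)=2l+(R-2)h-O(K).\qquad∎$$

## D Proof of Theorem 2

On the prompt $0^b1\kappa$, a plain episode generates $b$ tokens. Its windows have the form $0^{b-i}1\kappa y'$, with $0\le i<b$ and $y'\in V^i$. For fixed $b$, such a window determines $i$ and $\kappa$.

**(a)** Put $b=\lceil(l-3)/(R-1)\rceil$. In round $j<R$, the agent issues $0^b10\langle j\rangle x$, where $|x|=l-b-O(\log l)$. Let $z$ consist of the first $l-3$ tokens generated in these rounds. The last prompt is $011z$, and its answer is the output.

Take $f$ from Lemma 3 with $w=l-3$. Given $x$ and $z$, let the model answer $0^{b-i}10\langle j\rangle xy'$ with token $(j-1)b+i+1$ of $z$, whenever that token exists. Let it answer $011y$ with $f(y)$, and all other windows with $0$. The agent then outputs $f(z)$.

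As in Section C.2, the states calling windows of the first kind form a program for $f$, and they are disjoint for different $x$. Hence $\log N\ge|x|+l-O(\log l)$, as required.

**(b)** In the pebble game on a directed acyclic graph, a node may be pebbled when all its parents are, and pebbles may be removed freely. Paul et al. (1977) give, for every large $n$, a graph with at most $n$ nodes and in-degree at most two in which pebbling some node $o$ requires $\pi=\Omega(n/\log n)$ pebbles. We may take $o$ to be a sink.

Put $w=\lfloor(1-\varepsilon/2)l\rfloor$, $b=\lfloor\varepsilon l/4\rfloor$ and $J=\lceil w/b\rceil$. Take $n=\lfloor R/J\rfloor$ and supply the graph as $x$. Form a linear network over $\mathbb F_v$ with no readers, in which $\mathrm{in}_\alpha$ is the sum of the labels of the parents of $\alpha$.

The agent visits the nodes in topological order. It obtains each label in $J$ rounds, from the prompts $0^b1\langle\alpha,j\rangle\mathrm{in}_\alpha$ with tags padded to fit. It outputs the first token of $\lambda_o$. The window $0^{b-i}1\langle\alpha,j\rangle yy'$ is the question $(\alpha,(j-1)b+i+1,y)$ whenever that index is at most $w$.

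Here $Qv^{-w}\le v^{-\varepsilon l/4}$. Put $k=\lceil4(\log N+2)/(\varepsilon l)\rceil$. By Lemma 4 with $D=0$ and a union bound, we can fix $\lambda$ so that the start state is not $1$-informed and no state is $k$-informed.

The run must hit $o$, since otherwise changing $\lambda_o$ would change the correct output but not the run. Let $\alpha_1,\dots,\alpha_m$ be the hits up to the first hit on $o$. None is surprising. By induction, the revealed span is always spanned by the labels of the nodes already hit. So every hit is preceded by hits on that node's parents.

Let $B_j$ be the set of nodes $\beta$ such that, in $\alpha_{j+1},\dots,\alpha_m$, a child of $\beta$ is hit before any hit on $\beta$. Then:

- $B_0$ is empty;
- the parents of $\alpha_j$ lie in $B_{j-1}$;
- $B_j\subseteq B_{j-1}\cup\{\alpha_j\}$.

This is a legal pebbling that reaches $o$, so $|B_j|\ge\pi-1$ for some $j$.

Start the run just after hit $j$. For each $\beta\in B_j$, the first hit on a child of $\beta$ is surprising, because no form revealed before it involves $\lambda_\beta$. One hit serves at most two nodes $\beta$. Hence $k-1\ge(\pi-1)/2$, and
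$$\log N\ge\varepsilon l(\pi-1)/8-2=\Omega_\varepsilon(lR/\log R).\qquad∎$$

## E Proofs of Corollaries 1 and 2

**Corollary 1.** Apply Theorem 1(a) with $h=0$, adding idle rounds if $R<2$. Evaluate each call in $o(n)$ further cells. Since $K=o(n)$, the total is $(2+o(1))n$. The second claim follows from the theorem of Li and Wang (2025) stated in Section 2. ∎

**Corollary 2.** We use the standard diagonalization over a fixed alphabet, and may take $\varepsilon$ rational. On input $x=\langle\mathcal M\rangle10^k$ of length $n$, simulate the machine $\mathcal M$ on $x$. Keep its work tapes concatenated in $(2+\varepsilon/2)n$ cells, and use $\sqrt n$ more cells for its state, head positions and tape boundaries. Accept exactly when $\mathcal M$ rejects within these limits.

The simulation may loop. The backward search of Lemma 2, applied to this simulator, decides whether it accepts. The search always halts and needs only $o(n)$ further cells. So the language is decided with $(2+\varepsilon)n$ cells, with finitely many short inputs handled by the finite control.

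If $\mathcal M$ decides a language with $(2+o(1))n$ cells, then for large $k$ the simulation stays within its limits. The two languages then differ at $x$. By Corollary 1, no uniform agent with $R=o(n/\log n)$ decides our language. ∎
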